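\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\A}{{\mathbb A}}
\newcommand{\K}{{\mathbb K}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Mat}{{\rm Mat}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\title{Pole Placement under Arbitrary Linear Constraints:\\
Generic Systems over the Reals\\ and Other Large Fields}
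\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
  Kim, Rosenthal and Wang solved the generic pole placement problem over
  an algebraically closed field for systems
  $Ex_{t+1}+Ax_t+Hu_{t+1}+Bu_t=0$ whose feedback matrix is confined to a
  linear space $\cL$ of $m\times n$ matrices. We treat the reals, the
  $p$-adic numbers and all other large fields. For every $\cL$ of
  dimension greater than $n(n+1)/2$, and for generic $E,A,B,H$, every
  closed loop polynomial is assigned by a matrix in $\cL$. Over the reals
  this bound is optimal whenever $m\geq n$. Dimension $n+m^2$ also
  suffices, and over the reals the excess $m^2$ has the correct order of
  magnitude for $3\leq m\leq n$.
\end{abstract}

\section{Introduction and guiding examples}

Let $\K$ be an infinite field. We study systems
\begin{equation}\label{sys}
  Ex_{t+1}+Ax_t+Hu_{t+1}+Bu_t=0
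\end{equation}
over $\K$ with $n$ states and $m$ inputs. Such a system is the same thing
as a pair of pencils $P=sE+A$ and $Q=sH+B$, of sizes $n\times n$ and
$n\times m$. We write $\cS$ for the affine space of these pairs. A
property is \emph{generic} if it holds at all $\K$-points of a nonempty
Zariski open set.

Let $\cP_k$ be the space of polynomials in $s$ of degree at most $k$, and
let $\cL\subset\Mat_{m\times n}(\K)$ be a linear subspace of dimension $d$.
The feedback $u_t=Fx_t$ with $F\in\cL$ produces the closed loop polynomial
$$
\Phi(F):=\det(P+QF)\in\cP_n .
$$
We say that $F$ \emph{assigns} a nonzero polynomial $\varphi$ if
$\Phi(F)=c\varphi$ for some $c\in\K^*$. We call $\cL$ \emph{assigning} if,
for a generic system, every nonzero $\varphi\in\cP_n$ is assigned by some
$F\in\cL$. In particular the generic system is then arbitrarily pole
assignable with feedback from $\cL$.

\begin{prob}\label{problem}
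  How large must $d$ be, in terms of $m$ and $n$, in order that every
  subspace $\cL\subset\Mat_{m\times n}(\K)$ of dimension $d$ be assigning?
\end{prob}

The next examples recall what is known. They also show that the answer
depends strongly on the field.

\begin{exmp}
  Let $\K$ be algebraically closed. Kim, Rosenthal and Wang~\cite{krw}
  pass to the closure $\bar\cL$ of $\cL$ in a Grassmannian. There $\Phi$
  becomes a central projection $\chi$ to ${\mathbb P}(\cP_n)$, and their
  main theorem gives the following criterion.
  \begin{thm}[\cite{krw}]\label{krwthm}
    Over an algebraically closed field, $\chi$ is onto for a generic
    system exactly when $d\geq n$.
  \end{thm}
  They also show that $\chi$ is finite of degree $\deg\bar\cL$ when $d=n$.
  A preimage under $\chi$ may lie in $\bar\cL\setminus\cL$, so the theorem
  provides a feedback matrix only for generic $\varphi$. Over $\R$ they
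  deduce that $\chi$ is onto for generic systems if $d\geq n$ and
  $\deg\bar\cL$ is odd. Related results over algebraically closed fields
  are due to Brockett and Byrnes~\cite{bb}, to Helton, Rosenthal and
  Wang~\cite{hrw}, and to Gorla and Rosenthal~\cite{gr}.
\end{exmp}

\begin{exmp}
  Let $\K=\R$ and consider static output feedback with no constraint on
  the gain. The central result is due to Wang.
  \begin{thm}[\cite{wa92}]
    If $mp>n$, the generic real strictly proper system with $m$ inputs,
    $p$ outputs and $n$ states is arbitrarily pole assignable by real
    static output feedback.
  \end{thm}
  For $mp=n$ the conclusion can fail~\cite{eg,rs}. Block diagonal gains
  are treated in~\cite{wa94}, and symmetric gains for systems with a
  matching symmetry in~\cite{hmrw}. All of these results use the
  particular shape of the space of gains.
\end{exmp}

\begin{exmp}\label{symex}
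  Let $\K=\R$ and $m=n\geq2$, and let $\cL$ be the space of symmetric
  matrices. For $P=sI$ and $Q=I$ all closed loop poles are real. In
  Section~\ref{Sec-real} we will see that all nearby systems, symmetric or
  not, also miss an open set of polynomials. So a real subspace of
  dimension $n(n+1)/2$ need not be assigning.
\end{exmp}

Our main result, Theorem~\ref{main}, says that no larger subspace behaves
like Example~\ref{symex}: \emph{every real subspace with $d>n(n+1)/2$ is
assigning.} There is no hypothesis on the shape of $\cL$ or on the degree
of $\bar\cL$. For $m\geq n$ this is the exact answer to
Problem~\ref{problem} over $\R$.

The theorem holds over every \emph{large} field in the sense of
Pop~\cite{pop}. These are the fields over which a smooth irreducible
variety with one rational point has a Zariski dense set of rational points.
They include separably closed fields, real closed fields, the $p$-adic
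fields and fields of Laurent series. Number fields are not large.

In Section~\ref{Sec-lin} we linearize the problem, and we show that $d>n$
suffices over a separably closed field. For $d>n$ this removes the
solutions at infinity from Theorem~\ref{krwthm}. Section~\ref{Sec-many}
contains the main theorem. In Section~\ref{Sec-few} we prove that over a
large field each of the conditions
$$
d\geq n+m^2,\qquad d\geq \binom m2+\frac{5n}2
$$
is sufficient as well, and we apply the first one to constrained output
feedback. Section~\ref{Sec-real} gives the lower bounds over $\R$.
Genericity of~\eqref{sys} always refers to all four matrices, and we make
no claim about the subfamily $H=0$.

\section{Linearization of the problem}\label{Sec-lin}

The idea of linearizing at a feedback matrix with vanishing closed loop
polynomial is not new. It goes back to Wang~\cite{wa92,wa96}, to Leventides
and Karcanias~\cite{lk}, and to Rosenthal, Schumacher and
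Willems~\cite{rsw}. Our task is to find such a matrix, with surjective
differential, in a subspace of which only the dimension is known.

\begin{defn}
  A matrix $F\in\cL$ is a \emph{regular dependent compensator} of $(P,Q)$
  if $\Phi(F)=0$ and the differential
  $$
  d\Phi_F:\cL\longrightarrow\cP_n,\qquad
  F'\longmapsto\tr\bigl(\adj(P+QF)\,QF'\bigr)
  $$
  is onto.
\end{defn}

\begin{lem}\label{ift}
  Let $\K$ be large. If a system has a regular dependent compensator over
  $\K$, then every nonzero $\varphi\in\cP_n$ is assigned by an element
  of~$\cL$.
\end{lem}
\begin{proof}
  Let $F_0$ be the compensator. By the Jacobian criterion the subscheme
  $\Phi(F)=c\varphi$ of $\cL\times\A^1$ is smooth at $(F_0,0)$. Its tangent
  space there is $\{(F',c')\mid d\Phi_{F_0}(F')=c'\varphi\}$, which
  contains a vector with $c'=1$. So $c$ is not identically zero on a smooth
  irreducible neighborhood of $(F_0,0)$. Since $\K$ is large, this
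  neighborhood has a $\K$-point with $c\neq0$.
\end{proof}

The differential will turn out to have the form $F\mapsto\xi Fx$, with a
polynomial row $\xi$ and a polynomial column $x$. Call a pair of integers
$a,b\geq0$ \emph{full} if
$$
\xi\cL x=\cP_{a+b}\quad\mbox{for some }\ \xi\in\cP_a^{1\times m},\
x\in\cP_b^{n\times1}.
$$
The same equality then holds for generic $\xi,x$. Put
$$
t_a:=\max_{\xi\in\cP_a^{1\times m}}\dim\xi\cL,\qquad
t'_b:=\max_{x\in\cP_b^{n\times 1}}\dim\cL x,\qquad t_{-1}=t'_{-1}:=0.
$$
For generic $\xi=\sum\xi_is^i$, the difference $t_a-t_{a-1}$ is the rank of
$F\mapsto\xi_aF$ on $\{F\in\cL\mid\xi_0F=\dots=\xi_{a-1}F=0\}$. This rank
is nonincreasing in $a$, and the same applies to $t'$. Hence
\begin{equation}\label{concave}
  \frac{t_a}{a+1}\quad\mbox{and}\quad\frac{t'_b}{b+1}
  \quad\mbox{are nonincreasing.}
\end{equation}
Clearly $t_{m-1}=t'_{n-1}=d$.

\begin{lem}\label{full}
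  \begin{enumerate}
  \item If $t_a>a+b$ and $t'_b>a+b$, then $(a,b)$ is full.
  \item If $d>n$, then $(a,n-a)$ is full for some $a$ with $1\leq a\leq n$.
  \end{enumerate}
\end{lem}
\begin{proof}
  Both parts rest on the following step.
  \begin{itemize}
  \item[$(*)$] If $\xi,x$ show that $(a,b)$ is full, and some $F\in\cL$
    has $\xi Fx=0$ and $Fx\neq0$, then $(a+1,b)$ is full.
  \end{itemize}
  To prove it, choose $F_0,\dots,F_{a+b}\in\cL$ such that the $\xi F_ix$
  form a basis of $\cP_{a+b}$. Choose $s_0\in\K$ and a constant row $v$
  with $vFx(s_0)\neq0$, and put $\xi_\epsilon=(s-s_0)\xi+\epsilon v$. The
  polynomials $\xi_\epsilon F_ix$ together with $vFx$ form a basis of
  $\cP_{a+b+1}$ for $\epsilon=0$, hence also for some $\epsilon\neq0$.
  Since $vFx=\epsilon^{-1}\xi_\epsilon Fx$, this proves $(*)$. By
  symmetry, an $F$ with $\xi Fx=0$ and $\xi F\neq0$ makes $(a,b+1)$ full.

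  We prove the first part by induction on $a+b$. The pair $(0,0)$ is full
  because $\cL\neq0$. Otherwise we may assume by symmetry that $a\geq b$
  and $a\geq1$. By~\eqref{concave},
  $$
  t_{a-1}\geq\frac{a(a+b+1)}{a+1}=a+b-\frac b{a+1}>a+b-1,
  $$
  so $(a-1,b)$ is full. For generic $\xi,x$ of these degrees we have
  $\dim\cL x>a+b=\dim\xi\cL x$, and $(*)$ applies.

  For the second part, let $(a,b)$ be full with $a+b<n$, and suppose that
  neither $(a+1,b)$ nor $(a,b+1)$ is full. For generic $\xi,x$ the kernel
  of $F\mapsto\xi Fx$ on $\cL$ is nonzero. By $(*)$ it equals both
  $\{F\mid Fx=0\}$ and $\{F\mid\xi F=0\}$. Keeping $x$ fixed, we find a
  nonzero $F$ with $\xi F=0$ for generic $\xi$, which is absurd. Starting
  from $(0,0)$ we therefore reach a full pair with $a+b=n$. Here $a\geq1$,
  because $t_0\leq n$.
\end{proof}

We parametrize dependent compensators by left kernel vectors of $P+QF$. For
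$1\leq a\leq n$ let $Z_a$ be the set of rows $z\in\cP_{a-1}^{1\times n}$
such that the entries of $z$ and $sz$ span $\cP_a$. This set is open and
nonempty. For $z\in Z_a$ the map $N\mapsto zN$ sends the $n\times k$
pencils onto $\cP_a^{1\times k}$. Put
$$
\cJ_a:=\{(P,Q,F,z)\in\cS\times\cL\times Z_a\mid z(P+QF)=0\}.
$$
With $P+QF$ as a coordinate in place of $P$, this is a vector bundle over
$Z_a$. In particular it is irreducible.

Let $\Lambda_k$ be the $k\times(k+1)$ Kronecker block, whose $i$th row has
$s$ in position $i$ and $-1$ in position $i+1$. Its kernel is generated by
$(1,s,\dots,s^k)^T$.

\begin{lem}\label{regular}
  If $1\leq a\leq n$ and $(a,n-a)$ is full, then $F$ is a regular
  dependent compensator of $(P,Q)$ on a nonempty open subset of $\cJ_a$.
\end{lem}
\begin{proof}
  We have $\Phi(F)=0$ on all of $\cJ_a$, and surjectivity of $d\Phi_F$ is
  an open condition. So one point suffices. Let $b=n-a$. The $n\times n$
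  pencil $N=\diag(\Lambda_b,\Lambda_{a-1}^T)$ has rank $n-1$ for every
  value of $s$ in $\bar\K$. Therefore $\adj N$ is a nonzero constant times
  $x_0z_0$, where
  $$
  x_0=(1,s,\dots,s^b,0,\dots,0)^T,\qquad
  z_0=(0,\dots,0,1,s,\dots,s^{a-1})\in Z_a .
  $$
  Take generic $\xi,x$ of degrees $a,b$. As $b<n$, the coefficients of $x$
  are linearly independent, and $x=Tx_0$ for some $T\in Gl_n$. Put
  $P=NT^{-1}$ and choose $Q$ with $z_0Q=\xi$. Then $(P,Q,0,z_0)\in\cJ_a$.
  Up to a nonzero constant,
  $$
  d\Phi_0(F')=\tr(xz_0QF')=\xi F'x,
  $$
  and this map is onto.
\end{proof}

\begin{thm}\label{closed}
  If $\K$ is separably closed and $d>n$, then $\cL$ is assigning.
\end{thm}
\begin{proof}
  Consider the triples $(P,Q,F)$ in which $F$ is a regular dependent
  compensator. They form a variety which is smooth over $\cS$ by the
  Jacobian criterion, and nonempty by Lemmas~\ref{full}
  and~\ref{regular}. Its image in $\cS$ is therefore open and nonempty.
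  The fiber over a $\K$-point of the image is smooth and nonempty, so it
  has a $\K$-point. Now apply Lemma~\ref{ift}.
\end{proof}

\begin{exmp}\label{rowex}
  The hypothesis $d>n$ cannot be weakened to $d\geq n$. Over any infinite
  field, let $\cL$ consist of the matrices with arbitrary first row $f$
  and zeros elsewhere. If $q$ is the first column of $Q$, then
  $\Phi(F)=\det P+f\adj(P)q$. The polynomials $f\adj(P)q$ form a proper
  subspace $\Pi\subset\cP_n$, which for a generic system contains a
  polynomial of degree $n$. If $\det P\notin\Pi$, no element of $\Pi$ is
  assigned. If $\det P\in\Pi$, only elements of $\Pi$ are. In both cases
  a monic polynomial of degree $n$ is missed.
\end{exmp}

Over other fields we will produce $\K$-points of $\cJ_a$ by solving linear
equations. Call a morphism $X\to Y$ of irreducible $\K$-varieties
\emph{ruled} if a nonempty open subset of $X$ is isomorphic over $Y$ to an
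open subset of $Y\times\A^k$, for some $k\geq0$. A composition of ruled
morphisms is ruled. The basic instance is the following. Suppose that $X$
is open in a set
$$
\{(y,v)\in Y\times\A^N\mid M(y)v=c(y)\},
$$
and that the matrix $M(y)$ has full row rank at one geometric point of $X$.
Inverting a maximal minor shows that $X\to Y$ is ruled.

\begin{lem}\label{criterion}
  Let $\K$ be large and $1\leq a\leq n$. If $(a,n-a)$ is full and
  $\cJ_a\to\cS$ is ruled, then $\cL$ is assigning.
\end{lem}
\begin{proof}
  After shrinking, the open set of Lemma~\ref{regular} is isomorphic over
  $\cS$ to a nonempty open subset of $\cS\times\A^k$. Its image in $\cS$
  is open. The fiber over a $\K$-point of the image is a nonempty open
  subset of $\A^k$, so it has a $\K$-point. Lemma~\ref{ift} finishes the
  proof.
\end{proof}

Three simple facts will be used without comment. A space containing an
assigning space is assigning. Rows which vanish on all of $\cL$ may be
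deleted. Finally $\cL$ may be replaced by $S\cL T$ with $S\in Gl_m$ and
$T\in Gl_n$, since $P+QSFT=(PT^{-1}+QSF)T$.

\section{The bound for an arbitrary number of inputs}\label{Sec-many}

We first illustrate the construction in its simplest case.

\begin{exmp}
  Let $z$ be a constant row. The equation $z(P+QF)=0$ reads
  $$
  (zH)F=-zE,\qquad (zB)F=-zA .
  $$
  It can be solved for a generic system if the values of $F\in\cL$ on two
  generic rows $\xi_1,\xi_2$ can be prescribed freely. For the symmetric
  matrices the only obstruction is the relation
  $\xi_1F\xi_2^T=\xi_2F\xi_1^T$. It disappears as soon as one nonsymmetric
  matrix is added to $\cL$.
\end{exmp}

In general we have to prescribe more values inside a smaller space. For a
space $\cM\subset\Mat_{m\times p}(\K)$ and a subspace
$V\subset\K^{1\times p}$, let $\cM[V]$ be the space of those matrices in
$\cM$ whose rows lie in $V$.

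\begin{defn}
  The subspace $V$ is \emph{$j$-covered} by $\cM$ if there are
  $\xi_1,\dots,\xi_j\in\K^{1\times m}$ such that
  $F\mapsto(\xi_1F,\dots,\xi_jF)$ maps $\cM[V]$ onto $V^j$.
\end{defn}

Generic $\xi_1,\dots,\xi_j$ then have the same property. The zero subspace
is always $j$-covered.

\begin{lem}\label{covered}
  Let $\K$ be large. If a subspace $V\subset\K^{1\times n}$ is $j$-covered
  by $\cL$ and $j\dim V>n$, then $\cL$ is assigning.
\end{lem}
\begin{proof}
  We may assume that $\cL=\cL[V]$ and that $V$ is spanned by the first $p$
  unit vectors. Write $n=pa+r$ with $0\leq r<p$. Then $1\leq a\leq n$ and
  $a+1\leq j$, so
  \begin{equation}\label{onto}
    \xi\cL=\cP_a\otimes V\quad\mbox{for generic }\xi\in\cP_a^{1\times m}.
  \end{equation}
  Thus $t_a=p(a+1)>n$. From $a+p\leq ap+1\leq n+1$ we get $n-a\geq p-1$.
  Hence $t'_{n-a}=d\geq t_a>n$, and $(a,n-a)$ is full by Lemma~\ref{full}.

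  Let $P_2$ consist of the last $n-p$ columns of $P$. The projection
  $\cJ_a\to\cS$ factors through
  $$
  \cY:=\{(P,Q,z)\in\cS\times Z_a\mid zP_2=0\},
  $$
  which is a vector bundle over $Z_a$ and hence irreducible. Inside
  $\cY\times\cL$ the variety $\cJ_a$ is defined by $(zQ)F=-zP$, an equation
  in $\cP_a\otimes V$. On $\cY$ the row $zQ$ takes every value in
  $\cP_a^{1\times m}$. So $\cJ_a\to\cY$ is ruled by~\eqref{onto}.

  To see that $\cY\to\cS$ is ruled, we need a point of $\cY$ at which
  $$
  \cP_{a-1}^{1\times n}\longrightarrow\cP_a^{1\times(n-p)},\qquad
  z\longmapsto zP_2
  $$
  is onto. Let $P_2$ be block diagonal, with $p-r\geq1$ blocks
  $\Lambda_{a-1}^T$ followed by $r$ blocks $\Lambda_a^T$. A block of the
  first kind gives a map from dimension $a^2$ to dimension $a^2-1$ with a
  one-dimensional kernel. A block of the second kind gives an injective
  map between spaces of dimension $a(a+1)$. So the map is onto, and its
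  kernel contains $(1,s,\dots,s^{a-1},0,\dots,0)\in Z_a$. The claim now
  follows from Lemma~\ref{criterion}.
\end{proof}

It remains to find covered subspaces. For $j\geq1$ put
$$
g_j(p):=\binom p2+(j-1)p .
$$
For $j=1$ the next lemma is a form of the bound of Atkinson and
Lloyd~\cite{al} for intransitive spaces of operators. See~\cite{dsp1} for
this formulation. De Seguins Pazzis~\cite{dsp2} has used that circle of
ideas to study large spaces of matrices with all eigenvalues in the base
field. We need the bound for all $j$.

\begin{lem}\label{atkinson}
  If $\cM\subset\Mat_{m\times p}(\K)$ and $\dim\cM>g_j(p)$, then some
  nonzero subspace of $\K^{1\times p}$ is $j$-covered by $\cM$.
\end{lem}
\begin{proof}
  Let $V$ be minimal with $\dim\cM[V]>g_j(\dim V)$. Then $V\neq0$. We
  replace $\cM$ by $\cM[V]$ and assume $V=\K^{1\times p}$. Suppose that $V$
  is not $j$-covered. Then for every $\Xi\in\Mat_{j\times m}$ there is a
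  nonzero $Y\in\Mat_{p\times j}$ with
  \begin{equation}\label{ann}
    \tr(\Xi FY)=0\quad\mbox{for all }F\in\cM.
  \end{equation}
  Over the open set of those $\Xi$ for which $\dim\Xi\cM$ is maximal, the
  solutions $(\Xi,Y)$ of~\eqref{ann} form a vector bundle $\cN$ of positive
  rank. It is irreducible of dimension at least $jm+1$, and its
  $\K$-points are dense. Let $k\geq1$ be the largest rank of $Y$ on $\cN$,
  and choose a $\K$-point $(\Xi_0,Y_0)$ with $\rank Y_0=k$.

  The $p\times j$ matrices of rank at most $k$ form a variety of dimension
  $k(p+j-k)$. So the fiber of $\cN$ over $Y_0$ has dimension at least
  $jm+1-k(p+j-k)$. By~\eqref{ann} this fiber lies in a linear space of
  dimension $jm-\dim\cM Y_0$. Therefore
  $$
  \dim\cM Y_0\leq k(p+j-k)-1 .
  $$
  On the other hand the kernel of $F\mapsto FY_0$ is $\cM[V']$, where
  $V'=\{v\mid vY_0=0\}$ is a $\K$-subspace of dimension $p-k$. The
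  minimality of $V$ gives
  $$
  \dim\cM Y_0\geq g_j(p)+1-g_j(p-k)=k(p+j-k)+\binom{k-1}2 .
  $$
  The two estimates contradict each other.
\end{proof}

\begin{cor}\label{drop}
  Let $V'$ be maximal among the subspaces of $V$ which are $j$-covered by
  $\cM$. Then
  $$
  \dim\cM[V]-\dim\cM[V']\leq g_j(\dim V-\dim V').
  $$
\end{cor}
\begin{proof}
  Reducing rows modulo $V'$ identifies $\cM[V]/\cM[V']$ with a space of
  matrices with rows in $V/V'$. If the inequality fails, then by
  Lemma~\ref{atkinson} some nonzero subspace $V''/V'$ is $j$-covered by
  this space. For generic $\xi_1,\dots,\xi_j$, evaluation then maps
  $\cM[V'']$ onto $(V''/V')^j$ and $\cM[V']$ onto $(V')^j$. So $V''$ is
  $j$-covered by $\cM$, contrary to the choice of $V'$.
\end{proof}

We can now prove the main theorem.

\begin{thm}\label{main}
  Let $\K$ be a large field, for instance $\R$ or ${\mathbb Q}_p$, and let
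  $\cL\subset\Mat_{m\times n}(\K)$ be any subspace with
  $$
  \dim\cL>\frac{n(n+1)}2 .
  $$
  Then for generic $E,A,B,H$ and every nonzero $\varphi\in\K[s]$ of degree
  at most $n$ there are $F\in\cL$ and $c\in\K^*$ with
  $$
  \det\left[s(E+HF)+(A+BF)\right]=c\,\varphi(s).
  $$
\end{thm}
\begin{proof}
  Suppose that $\cL$ is not assigning. Put $V_1=\K^{1\times n}$. For
  $j\geq2$ let $V_j$ be maximal among the subspaces of $V_{j-1}$ which are
  $j$-covered by $\cL$. Write $p_j=\dim V_j$. Then $jp_j\leq n$ for all
  $j$. This is trivial for $j=1$ and follows from Lemma~\ref{covered} for
  $j\geq2$. In particular $p_{n+1}=0$. Corollary~\ref{drop} yields
  $$
  d\leq\sum_{j=2}^{n+1}g_j(p_{j-1}-p_j)
   =\sum_{j=2}^{n+1}\ \sum_{i=p_j+1}^{p_{j-1}}
     \bigl(p_{j-1}+(j-1)-i\bigr).
  $$
  Whenever the inner sum is nonempty, $p_{j-1}$ and $j-1$ are positive
  integers with product at most $n$. Their sum is then at most $n+1$.
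  Each $i\in\{1,\dots,n\}$ occurs exactly once, so
  $$
  d\leq\sum_{i=1}^n(n+1-i)=\frac{n(n+1)}2 .
  $$
  This contradicts the hypothesis.
\end{proof}

\section{The bound for a small number of inputs}\label{Sec-few}

When $m$ is small compared with $n$, the parameter count is correct up to a
term which depends on $m$ only. To prove this we prescribe the row $\xi=zQ$
and solve for $z$ and $F$ simultaneously. The first step is to pass to a
subspace which has no small quotients.

\begin{lem}\label{reduce}
  Assume $d\geq n+m^2$. After replacing $\cL$ by a subspace, changing the
  basis of $\K^m$ and deleting zero rows, we may assume that $2\leq m<n$,
  that $d\geq n+m^2$ still holds, and that
  \begin{equation}\label{quot}
    \dim_{\bar\K}\pi(\cL\otimes\bar\K)\geq(m+1)\rank\pi
  \end{equation}
  for every linear map $\pi$ defined on $\bar\K^m$. Here $\pi$ acts on a
  matrix column by column.
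\end{lem}
\begin{proof}
  For $U\subset\K^m$ let $\cL_U$ consist of the matrices in $\cL$ whose
  columns lie in $U$. Choose $U$ minimal with
  $\dim\cL_U\geq n+(\dim U)^2$, and replace $\K^m,\cL$ by $U,\cL_U$. From
  $n+m^2\leq d\leq mn$ we get $2\leq m<n$.

  First let $\pi$ be defined over $\K$, of rank $r$. If $0<r<m$, then by
  minimality
  $$
  \dim\pi\cL=d-\dim\cL_{\ker\pi}>m^2-(m-r)^2\geq(m+1)r .
  $$
  If $r=m$, then $\dim\pi\cL=d>(m+1)m$.

  A general $\pi$ is defined over a finite extension $\K'$ of $\K$, with
  basis $\omega_1,\dots,\omega_h$. Consider the $\K$-spaces
  $$
  W_i=\sum_{l\leq i}\pi(\omega_l\K^m),\qquad
  M_i=\sum_{l\leq i}\pi(\omega_l\cL)\subset W_i^n .
  $$
  The map $u\mapsto\pi(\omega_iu)$ induces a surjection
  $\pi_i:\K^m\to W_i/W_{i-1}$, and $M_i/M_{i-1}$ maps onto $\pi_i\cL$.
  Applying the first case to each $\pi_i$ and summing, we get
  $\dim_\K M_h\geq(m+1)\dim_\K W_h$. Division by $h$ gives~\eqref{quot}.
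\end{proof}

\begin{lem}\label{gamma}
  Let $\cL$ have the properties listed in Lemma~\ref{reduce}, and let
  $\xi=(1,s,\dots,s^{m-1})$. For some system $(P,Q)$ over $\bar\K$ the
  linear map
  $$
  \Gamma_{P,Q,\xi}:\ \cP_{m-2}^{1\times n}\times\cL\longrightarrow
  \cP_{m-1}^{1\times(n+m)},\qquad(z,F)\longmapsto(zP+\xi F,\ zQ)
  $$
  is onto.
\end{lem}
\begin{proof}
  We work over $\bar\K$. For a finite dimensional space $T$ of polynomials
  put $T'=\{f\in T\mid sf\in T\}$. We will use the familiar fact that $T$
  has a basis made up of $\dim T-\dim T'$ chains $g,sg,\dots,s^{l-1}g$. It
  follows by induction on $\dim T$, since $T'\neq T$ when $T\neq0$. Take
  such a basis of $T'$ and prolong each chain by one step. The result
  spans $T'+sT'$, and it has the right number of elements because
  $T'\cap sT'=s(T')'$. Then complete it to a basis of $T$ by chains of
  length one.

  A linear form on the target of $\Gamma$ is a list
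  $w=(w_1,\dots,w_{n+m})$ of linear forms on $\cP_{m-1}$. It annihilates
  the image exactly when
  \begin{enumerate}
  \item[(i)] $w(\xi F,0)=0$ for all $F\in\cL$, and
  \item[(ii)] $\sum_k\bigl(\alpha_kw_k(f)+\beta_kw_k(sf)\bigr)=0$ for all
    $f\in\cP_{m-2}$ and every row $(\alpha_k+s\beta_k)_k$ of $[P\ Q]$.
  \end{enumerate}
  Let $T\subset\cP_{m-1}$ be the common kernel of the $w_k$, and put
  $$
  r=m-\dim T,\qquad e=m-1-\dim T'.
  $$
  The forms $w_k(f)$ and $w_k(sf)$ on $\cP_{m-2}$ have common kernel $T'$.
  So for fixed $w$, condition (ii) consists of $ne$ independent linear
  equations on $(P,Q)$. We claim that the nonzero $w$ which satisfy (i) and
  have given values of $r$ and $e$ form a cone of dimension at most $ne$.
  Since proportional $w$ give the same equations, the claim implies that
  the systems for which $\Gamma$ is not onto form a set of dimension less
  than $\dim\cS$.

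  If $T=0$, then $e=m-1$. The map $F\mapsto\xi F$ is injective, so (i)
  defines a space of dimension $m(n+m)-d\leq n(m-1)$, as claimed.

  If $T\neq0$, then $T$ has a basis of $e-r+1\geq1$ chains, of total length
  $m-r$. Up to a scalar, a chain of length $l$ in $\cP_{m-1}$ depends on
  $m-l$ parameters. The possible spaces $T$ therefore depend on at most
  $$
  (e-r+1)m-(m-r)=(e-r)m+r\leq(e-r)n+r
  $$
  parameters. Now fix $T$, and apply~\eqref{quot} to the map
  $\pi:\bar\K^m\to\cP_{m-1}/T$, $u\mapsto\xi u$, which has rank $r$. The
  lists $w$ which vanish on $T$ and satisfy (i) form a space of dimension
  at most
  $$
  r(n+m)-(m+1)r=rn-r .
  $$
  The two bounds add up to $ne$, which proves the claim.
\end{proof}

\begin{thm}\label{few}
  Let $\K$ be large. Every subspace $\cL\subset\Mat_{m\times n}(\K)$ with
  $\dim\cL\geq n+m^2$ is assigning.
\end{thm}
\begin{proof}
  Make the reduction of Lemma~\ref{reduce}, and put $a=m-1$ and
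  $b=n-m+1\leq n-1$. Then $t_a=d>n$. Since $m(b+1)\geq m+b>n$, we have
  $$
  (b+1)(n+m^2)-n^2=m^2(b+1)-n(m-2)>0 .
  $$
  By~\eqref{concave} it follows that $t'_b\geq(b+1)d/n>n$. So $(a,b)$ is
  full by Lemma~\ref{full}.

  Introduce $\xi=zQ$ as a further coordinate. Then $\cJ_a$ is the open
  subset $z\in Z_a$ of
  $$
  \{(P,Q,\xi,z,F)\mid\Gamma_{P,Q,\xi}(z,F)=(0,\xi)\}.
  $$
  Take $P,Q,\xi$ as in Lemma~\ref{gamma}. The equation then has a solution
  $(z,F)$, and $z\in Z_a$ because the entries of $zQ=\xi$ span $\cP_a$.
  Hence $\cJ_a\to\cS\times\cP_a^{1\times m}$ is ruled, and so is
  $\cJ_a\to\cS$. Lemma~\ref{criterion} applies.
\end{proof}

We translate this result to output feedback. Let
$\Sigma=(A_0,B_0,C_0,D_0)$ be a proper system with $n$ states, $m$ inputs
and $p$ outputs, and let $G=D_0+C_0(sI-A_0)^{-1}B_0$ be its transfer
function. The gain $M\in\Mat_{m\times p}$ gives the closed loop polynomial
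$$
\psi_\Sigma(M)=\det(sI-A_0)\det(I_p-GM).
$$
Its coefficient of $s^n$ is $\det(I_p-D_0M)$, so the loop is well posed
whenever the degree is $n$. Call $\cM\subset\Mat_{m\times p}(\K)$
\emph{output assigning} if, for generic $\Sigma$ with $n$ states, every
nonzero $\varphi\in\cP_n$ is a scalar multiple of $\psi_\Sigma(M)$ for some
$M\in\cM$. Transposing $\Sigma$ shows that $\cM$ is output assigning if and
only if $\cM^T$ is.

\begin{lem}\label{output}
  Let $p\leq n$. Then $\cM$ is output assigning if and only if the space
  $[\cM\ \,0]\subset\Mat_{m\times n}(\K)$ is assigning.
\end{lem}
\begin{proof}
  A change of state coordinates, depending rationally on $C_0$, brings a
  generic $C_0$ to the form $[I_p\ 0]$. So we may fix $C_0=[I_p\ 0]$. The
  systems~\eqref{sys} with $\det E\neq0$ are parametrized isomorphically by
  $$
  P=E(sI-A_0),\qquad Q=-E\bigl((sI-A_0)N+B_0\bigr),
  \qquad N\in\Mat_{n\times m}.
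  $$
  With $D_0=C_0N$ we get $\det(P+QMC_0)=\det E\cdot\psi_\Sigma(M)$. The
  remaining coordinates, namely $E$ and the last $n-p$ rows of $N$, have no
  influence on which polynomials are assigned. So the two generic
  statements are equivalent.
\end{proof}

\begin{cor}\label{outcor}
  Let $\K$ be large and $m,p\leq n$. Every subspace
  $\cM\subset\Mat_{m\times p}(\K)$ with $\dim\cM\geq n+\min(m,p)^2$ is
  output assigning.
\end{cor}
\begin{proof}
  After a transposition we may assume $m\leq p$. Then apply
  Theorem~\ref{few} and Lemma~\ref{output}.
\end{proof}

For larger $m$ the coefficient of $m^2$ can be halved by combining the two
constructions.

\begin{thm}\label{middle}
  Let $\K$ be large. Every subspace $\cL\subset\Mat_{m\times n}(\K)$ with
  $\dim\cL\geq\binom m2+\frac{5n}2$ is assigning.
\end{thm}
\begin{proof}
  For $m\geq n$ this follows from Theorem~\ref{main}, so let $m<n$. By
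  Lemma~\ref{output} it suffices to show that
  $\cM=\cL^T\subset\Mat_{n\times m}$ is output assigning. Put
  $j=\lfloor3n/(2m)\rfloor+1$. Let $V\subset\K^{1\times m}$ be a maximal
  subspace $j$-covered by $\cM$, and let $p=\dim V$. If $jp>n$, we conclude
  by Lemmas~\ref{covered} and~\ref{output}.

  Otherwise $p\leq n/j<2m/3$, that is, $3p\leq2m-1$. Then
  $$
  \binom m2-\binom{m-p}2=\frac{p(2m-p-1)}2\geq p^2 .
  $$
  As $(j-1)m\leq3n/2$, Corollary~\ref{drop} gives
  $$
  \dim\cM[V]\geq d-\binom{m-p}2-\frac{3n}2\geq n+p^2 .
  $$
  After a change of basis, $\cM[V]$ is a space of $n\times p$ matrices
  padded with zero columns. By Corollary~\ref{outcor} and
  Lemma~\ref{output} it is output assigning, and hence so is $\cM$.
\end{proof}

\section{The threshold over the real numbers}\label{Sec-real}

In this section $\K=\R$. For $2\leq r<n$ and $m>r$ let
$$
\cL_r:=\left\{\begin{bmatrix}S&0\\0&f\\0&0\end{bmatrix}\ \middle|\
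S=S^T\in\Mat_{r\times r},\ f\in\R^{1\times(n-r)}\right\}
\subset\Mat_{m\times n}(\R).
$$
For $r=n\geq2$ and $m\geq n$ we define $\cL_n$ in the same way, without the
row containing $f$. In all cases
$$
\dim\cL_r=n+\binom r2 .
$$
We show that these spaces fail on an open set of systems. The passage from
one system to its neighbors is a compactness argument of the kind used for
unconstrained gains in~\cite{eg,rs}.

\begin{lem}\label{lower}
  There are a nonempty Euclidean open set of real systems and a nonempty
  open set of real monic polynomials of degree $n$ such that no element of
  $\cL_r$ assigns any of these polynomials to any of these systems.
\end{lem}
\begin{proof}
  Let $k=n-r$. Let $\Omega$ be the compact space of all $(O,\Theta,t,g)$,
  where $O$ is an orthogonal $r\times r$ matrix,
  $\Theta=\diag(\theta_1,\dots,\theta_r)$ is a diagonal matrix of angles,
  and $(t,g)\in\R\times\R^{1\times k}$ is a unit vector. Put
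  $X=O\cos\Theta$ and $Y=O\sin\Theta$. By the spectral theorem, every
  $F\in\cL_r$ is given by $S=YX^{-1}$ and $f=g/t$ for a point of $\Omega$
  with $t\det X\neq0$.

  Write $P=[P_1\ P_2]$, where $P_1$ has $r$ columns. Let $Q_1$ consist of
  the first $r$ columns of $Q$, and let $q$ be the next column if $k>0$.
  Then
  $$
  \Psi:=t\det X\cdot\Phi(F)=t\det[\,P_1X+Q_1Y\quad P_2+qg/t\,].
  $$
  The last determinant is an affine function of $g/t$. So $\Psi$ extends to
  a continuous map $\cS(\R)\times\Omega\to\cP_n$.

  Consider the system with $P=\diag(sI_r,sI_k-J)$ and $Q=\diag(I_r,e_k)$,
  where $Q$ is padded with zero columns. Here $J$ is the nilpotent Jordan
  block with ones above the diagonal, $e_k$ is the last unit vector, and
  the second blocks are absent if $k=0$. For this system
  $$
  \Psi=\pm\prod_{i=1}^r(s\cos\theta_i+\sin\theta_i)\cdot
  \bigl(ts^k+g_ks^{k-1}+\dots+g_1\bigr).
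  $$
  This is never the zero polynomial. When it has degree $n$, it has at
  least $r\geq2$ real roots, counted with multiplicity. Let $\varphi_0$ be
  monic of degree $n$ with at most one real root, counted in the same way.
  The image of $\Omega$ in ${\mathbb P}(\cP_n)$ is compact and misses the
  class of $\varphi_0$. By compactness of $\Omega$, for all nearby systems
  $\Psi$ is still nowhere zero and its image misses a fixed neighborhood
  of that class.
\end{proof}

Let $\delta(m,n)$ be the least integer such that every real subspace of
$\Mat_{m\times n}(\R)$ of dimension at least $\delta(m,n)$ is assigning. Our
answer to Problem~\ref{problem} over the reals is the following.

\begin{thm}\label{threshold}
  If $m\geq n$, then
  $$
  \delta(m,n)=\frac{n(n+1)}2+1 .
  $$
  If $3\leq m<n$, then
  $$
  n+\binom{m-1}2<\delta(m,n)\leq
  \min\left\{n+m^2,\ \binom m2+\left\lceil\frac{5n}2\right\rceil\right\}.
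  $$
  Both statements remain true if only monic polynomials of degree $n$ have
  to be assigned.
\end{thm}
\begin{proof}
  The upper bounds are Theorems~\ref{main}, \ref{few} and~\ref{middle}. A
  nonempty Euclidean open set of real systems is Zariski dense. So the
  lower bounds follow from Lemma~\ref{lower}, with $r=n$ and $r=m-1$
  respectively. For $n=1$ use Example~\ref{rowex} instead. In all these
  examples a monic polynomial of degree $n$ is missed.
\end{proof}

For $3\leq m<n$ it follows that $\delta(m,n)/(n+m^2/2)$ tends to $1$
whenever $m^2/n$ tends to $0$ or to $\infty$. We have not determined the
exact value of $\delta(m,n)$ for $2\leq m<n$.

\end{document}
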